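# A Sharp Threshold for Clique-wise Concave Entropy Surrogates in Pairwise CRF Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual augmented Lagrangian method of Hu and Obozinski (2018) learns conditional random fields (CRFs) by clique-wise updates, after replacing the entropy by a sum of concave clique terms. We study how accurate any such surrogate can be. For pairwise models with bounded couplings on any graph, we prove that one surrogate can be exact on all forest-supported models if and only if a weighted non-backtracking matrix has spectral radius at most one. Below this threshold we construct such a surrogate with strongly concave terms. Above it, every surrogate is inconsistent on some model with a single coupling. For binary labels on regular graphs of large girth, we also allow arbitrary local features to compensate for the surrogate. The best worst-case error on node means is then asymptotically between one half of and twice the spontaneous magnetization of the Ising model on the regular tree. The lower bound needs no smoothness, symmetry or complexity assumption.

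## 1 Introduction

The dual of maximum likelihood estimation in a CRF is an entropy maximization problem. It becomes tractable once the marginal polytope is relaxed and the entropy is replaced by a surrogate. The surrogate decides both which algorithms apply and which estimator they compute.

Hu and Obozinski (2018) obtain a fast algorithm, IDAL, by moving the marginalization constraints into an augmented Lagrangian and running stochastic dual coordinate ascent (SDCA) over the cliques. Their iterates leave the local polytope, so each term of the surrogate should be concave on its own simplex. They choose the Gini entropy, which they acknowledge to be coarse, and report no gain from a tree-reweighted variant. They also suggest, following Wainwright (2006), that predicting with the same relaxation should help.

We ask how much can be gained by these two means, a better surrogate and matched prediction. Let $\varrho$ be the spectral radius of the non-backtracking matrix weighted by $\tanh\beta_e$, where $\beta_e$ bounds the coupling on edge $e$. For pairwise CRFs we prove three results.

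- If $\varrho<1$, there is one surrogate with strongly concave clique terms that reproduces belief propagation (BP) on every model within the coupling bounds (Theorem 1).
- If $\varrho>1$, no clique-separable concave surrogate is consistent on all single-coupling models within these bounds (Theorem 2).
- For binary models on regular graphs of large girth, no clique-wise concave surrogate with local features has worst-case prediction error asymptotically below $m^\star/2$, where $m^\star$ is the spontaneous magnetization. Our surrogate with rescaled couplings asymptotically achieves $2m^\star$ (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the construction and Section 5 the lower bounds. All proofs are in the supplementary material.

## 2 Related Work

The Bethe entropy gives the right answer on forests (Yedidia et al., 2005), but it is not concave once a connected graph has two independent cycles (Watanabe and Fukumizu, 2009). The usual remedy reweights its Shannon terms (Wainwright et al., 2005; Heskes, 2006; Globerson and Jaakkola, 2007). Meshi et al. (2009) look for the concave weights closest to Bethe's, and Loh and Wibisono (2014) characterize which reweightings of the Bethe entropy are concave. Reweighting biases the estimator, and Wainwright (2006) shows that matched prediction can partly cancel this bias. We allow arbitrary clique functions instead of reweighted entropies.

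The work closest to our construction studies the Bethe objective for one fixed set of potentials. Heskes (2004) gives conditions for a unique BP fixed point, and $\varrho<1$ is the convergence condition of Mooij and Kappen (2007). Watanabe and Fukumizu (2009, 2011) relate the Bethe Hessian to the non-backtracking matrix and obtain convexity on a submanifold determined by the potentials. Leisenberger et al. (2024) certify such convexity for binary models by splitting the Hessian over edges. Our Hessian computations follow these ideas. Learning requires more, because the potentials are unknown: a single function must serve all of them and be concave clique by clique.

On the negative side, Kulesza and Pereira (2007) and Heinemann and Globerson (2011) exhibit failures of particular approximations in learning. Sly and Sun (2014) prove hardness beyond the uniqueness threshold for antiferromagnetic models, assuming $\mathrm{NP}\ne\mathrm{RP}$. Our lower bounds cover a whole class of relaxations, are unconditional, and use models on which exact inference is easy.

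The prediction bound rests on a maximum principle. For quadratic objectives, the link between pairwise convexity and diagonal dominance after rescaling is known from walk-summability (Malioutov et al., 2006). For general convex objectives, Moallemi and Van Roy (2010) take scaled diagonal dominance as an assumption. Our argument needs pairwise convexity only.

## 3 CRF Learning with Entropy Surrogates

Let $G=(\mathcal V,\mathcal E)$ be a finite simple graph with at least one edge, with degrees $d_i$ and cliques $\mathcal C=\mathcal V\cup\mathcal E$. Each node has $k\ge2$ labels. For a given input, a CRF is a distribution
$$p_\theta(y)=\exp\Big(\sum_{c\in\mathcal C}\theta_c(y_c)-F(\theta)\Big),$$
with clique marginals $\mu(\theta)=\nabla F(\theta)$. The *local polytope* $\mathcal L$ consists of the families $(\mu_c)$ of distributions in which each $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. With $S$ the Shannon entropy and $I$ the mutual information,
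$$H_{\rm Bethe}(\mu):=\sum_{i\in\mathcal V}S(\mu_i)-\sum_{e\in\mathcal E}I(\mu_e).$$

### 3.1 Surrogates

**Definition 1.** A *surrogate* is a function $H(\mu)=\sum_c h_c(\mu_c)$ that is concave on $\mathcal L$, with each $h_c$ continuous on its simplex. It is *clique-wise concave* if each $h_c$ is concave. We set
$$F_H(\theta):=\max_{\mu\in\mathcal L}\ \langle\theta,\mu\rangle+H(\mu),\tag{1}$$
and call $H$ *exact* at $\theta$ if $F_H(\theta)=F(\theta)$.

The terms may differ between cliques and may depend on the whole graph. The Gini surrogate is $h_c=1-\|\mu_c\|_2^2$.

### 3.2 Bounded couplings

The *strength* of a pair potential $\vartheta\in\mathbb R^{k\times k}$ is
$$s(\vartheta):=\tfrac14\max_{a,a',b,b'}\big[\vartheta(a,b)+\vartheta(a',b')-\vartheta(a,b')-\vartheta(a',b)\big].$$
It does not change when unary functions are added, and it equals $|J|$ for the Ising potential $Jy_iy_j$.

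Given bounds $\beta_e>0$, let $\Theta_\beta:=\{\theta: s(\theta_e)\le\beta_e\ \forall e\}$. Node potentials are unrestricted. Put $t_e:=\tanh\beta_e$, and let $\varrho$ be the spectral radius of the matrix $B$ acting on directed edges by
$$(Bz)_{i\to j}:=t_{ij}\sum_{l\sim i,\ l\ne j}z_{l\to i}.$$
On a $d$-regular graph with a common bound, $\varrho=(d-1)\tanh\beta$.

A model is *supported* on $A\subseteq\mathcal E$ if $\theta_e=0$ outside $A$. This happens when the edge features of an input vanish outside $A$. With infinite data from $p_\theta$ and no regularization, surrogate learning solves
$$\min_{\theta'\text{ supported on }A}\ F_H(\theta')-\langle\theta',\mu(\theta)\rangle.\tag{2}$$
We call $H$ *consistent on $A$* if every $\theta\in\Theta_\beta$ supported on $A$ is a solution of (2).

## 4 A Truncated Bethe Surrogate

### 4.1 Truncated mutual information

We keep the mutual information unchanged on weakly coupled pairs and lower it only elsewhere. Let $\Pi(p,q)$ be the set of joint distributions with marginals $p$ and $q$. For a pair distribution $\nu$ with marginals $\nu^1,\nu^2$, define
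$$W_\vartheta(p,q):=\max_{\pi\in\Pi(p,q)}\langle\vartheta,\pi\rangle-I(\pi),\qquad I_\beta(\nu):=\max_{s(\vartheta)\le\beta}\langle\vartheta,\nu\rangle-W_\vartheta(\nu^1,\nu^2).$$
This is a variational formula for $I$ of Donsker–Varadhan type, restricted to test functions of strength at most $\beta$.

**Lemma 1** (Concavity on one edge)**.** *The function $I_\beta$ is continuous and satisfies $I_\beta\le I$, with equality at every positive $\nu$ such that $s(\log\nu)\le\beta$. If $a,a'\in[0,1]$ satisfy*
$$aa'\ge(\tanh\beta)^2(1-a)(1-a'),\tag{3}$$
*then $\nu\mapsto aS(\nu^1)+a'S(\nu^2)-I_\beta(\nu)$ is concave on the whole simplex.*

### 4.2 Sharing the node entropies

Each node has one unit of entropy to share among its edges. When $\varrho<1$, set
$$z:=(\mathrm{Id}-B)^{-1}(t_{ij})_{i\to j},\quad \chi_i:=1+\sum_{l\sim i}z_{l\to i},\quad a_{ij}:=\frac{z_{j\to i}}{\chi_i},\quad \sigma:=\frac1{1+\max_i d_i\chi_i},$$
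and define
$$\begin{aligned}h_i(\mu_i)&:=\Big[\frac{1-\sigma}{\chi_i}-\sigma(d_i-1)\Big]S(\mu_i),\\ h_{ij}(\nu)&:=\sigma S(\nu)+(1-\sigma)\big[a_{ij}S(\nu^1)+a_{ji}S(\nu^2)-I_{\beta_{ij}}(\nu)\big].\end{aligned}\tag{4}$$

**Theorem 1.** *Assume $\varrho<1$ and let $H$ be given by (4).*

*(a) Each $h_c$ is $\sigma$-strongly concave on its simplex.*

*(b) For every $\theta\in\Theta_\beta$, the maximizer in (1) is the vector of BP beliefs and $F_H(\theta)$ is the Bethe approximation. In particular, $H$ is exact at every $\theta\in\Theta_\beta$ supported on a forest.*

*(c) For every compact $K\subset\Theta_\beta$, the $h_c$ can be replaced by $\sigma$-strongly concave functions with globally Lipschitz gradients so that (b) holds for all $\theta\in K$.*

If the degrees are at most $d$ and $t_e\le t$ with $(d-1)t<1$, summing a geometric series gives
$$\sigma\ge\frac{1-(d-1)t}{d+2},$$
whatever the size of the graph and the number of labels.

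Part (a) is the hypothesis on the surrogate in the linear rate of SDCA (Hu and Obozinski, 2018, Proposition 1). Part (c) adds the smoothness that motivated the Gini entropy. An edge update remains a convex problem in $k^2$ variables, although it is no longer a projection onto the simplex.

## 5 Lower Bounds

### 5.1 The threshold for consistency

**Theorem 2.** *For every graph, every $k\ge2$ and all bounds $\beta_e>0$, the following are equivalent.*

*(i) $\varrho\le1$.*

*(ii) Some clique-wise concave surrogate is exact at every $\theta\in\Theta_\beta$ supported on a forest.*

*(iii) Some surrogate is consistent on $\{e\}$ for every edge $e$.*

Statement (iii) asks for concavity on $\mathcal L$ only. The stronger concavity used by IDAL therefore does not lower the threshold.

The proof shows that (iii) forces $H$ to equal $H_{\rm Bethe}$, up to a constant, on an open subset of $\mathcal L$. On a connected graph with two independent cycles, this rules out every surrogate that is analytic in the interior of $\mathcal L$, however small $\beta$ is. Gini entropies and reweighted Shannon entropies are all of this kind, so a non-analytic device such as truncation is necessary.

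On dense graphs, the bias has a simple quantitative form.

**Proposition 1.** *Let the labels be $\pm1$, and let $H$ be a surrogate that is consistent on $\emptyset$, that is, for independent labels. For each edge $e$, take data from the model whose only nonzero potential is $Jy_iy_j$ on $e$, with $J>0$. If $\hat J_e$ is the coupling of a solution of (2) with $A=\{e\}$, then*
$$\frac1{|\mathcal E|}\sum_e\hat J_e\le\frac{|\mathcal V|}{|\mathcal E|}\cdot\frac{\log2}{1-\tanh J}.$$

For fixed $J$, the average learned coupling on a fully connected label graph is thus at most $O(1/|\mathcal V|)$.

### 5.2 Prediction with arbitrary local features

A biased estimator may still predict well. To cover this possibility, we give the predictor the true potentials and let it transform them by any local rule.

Consider Ising models with labels $\pm1$, arbitrary fields and couplings $|J_e|\le\beta$. A *feature map* $\Phi$ sends each such $\theta$ to arbitrary potentials $\Phi(\theta)$. It is *$r$-local* if $\Phi(\theta)_c$ depends only on the potentials of cliques whose nodes all lie within distance $r$ of $c$. It may be discontinuous, may differ between cliques, and may come from any training procedure.

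A *prediction* is any maximizer $\hat\mu$ of $\langle\Phi(\theta),\mu\rangle+H(\mu)$ over $\mathcal L$. We define
$$\operatorname{err}(H,\Phi):=\sup_{\theta,\ \hat\mu,\ i}\big|\mathbb E_{\hat\mu_i}[Y_i]-\mathbb E_\theta[Y_i]\big|.$$

Let $f_\tau(x):=\operatorname{artanh}(\tau\tanh x)$ and $t:=\tanh\beta$. Let $x^\star$ be the largest solution of $x=(d-1)f_t(x)$. The *spontaneous magnetization* of the $d$-regular tree is
$$m^\star:=\tanh\big(d\,f_t(x^\star)\big).$$
It is positive exactly when $(d-1)t>1$.

**Theorem 3.** *For all $d\ge3$, $\beta>0$ and $\eta>0$ there is $g_0$ such that the following holds for every $r\ge0$ and every finite $d$-regular graph of girth at least $g_0+2r$.*

*(a) Every clique-wise concave $H$ and every $r$-local $\Phi$ satisfy*
$$\operatorname{err}(H,\Phi)\ge\tfrac12m^\star-\eta.$$
*This remains true if $\theta$ ranges only over models supported on a tree, with couplings in $\{0,\beta\}$.*

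*(b) Some $H$ with strongly concave terms and some $0$-local $\Phi$ satisfy $\operatorname{err}(H,\Phi)\le2m^\star+\eta$.*

*(c) If $r\ge g_0$, some $r$-local predictor with no edge terms has error at most $m^\star+\eta$.*

By (a) and (c), a clique-wise convex CRF layer improves asymptotically by at most a factor of two on the best classifier that reads a large neighborhood of each node.

The proof of (a) compares two behaviors. Above the threshold, a tree turns faint evidence at its leaves into a confident marginal at its root. A pairwise convex objective on a finite graph cannot do this around every node, because of the following inequality.

**Lemma 2** (Rectangle inequality)**.** *Let $\varphi:\mathbb R^2\to\mathbb R$ be convex and differentiable. Let $P^+,P^-,Q^+,Q^-$ be arbitrary points on the right, left, top and bottom sides of a nondegenerate rectangle $[l_1,w_1]\times[l_2,w_2]$. Then*
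$$(w_1-l_1)\big[\partial_1\varphi(P^+)-\partial_1\varphi(P^-)\big]+(w_2-l_2)\big[\partial_2\varphi(Q^+)-\partial_2\varphi(Q^-)\big]\ge0.$$

### 5.3 Discussion

BP is exact on the models used in Theorem 3(a). The error comes from clique-wise concavity and locality, and no amount of data or optimization removes it. The proof is unchanged if the terms $h_c$ also depend $r$-locally on $\theta$.

Theorem 3 concerns binary labels and worst-case inputs. Our lower bounds do not apply to pseudolikelihood, to relaxations with larger regions, or to semidefinite relaxations. Theorem 1 concerns the objective and the inner SDCA problem, and we make no claim about the constants of the outer loop of IDAL.

## 6 Conclusion

For pairwise CRFs with $\varrho<1$, the Gini entropy can be replaced by a surrogate that is still separable and strongly concave, and that reproduces the Bethe approximation. For $\varrho>1$, no separable concave surrogate is consistent even on all single-coupling models. For binary models on regular graphs of large girth, the same threshold governs prediction, and we have determined the best worst-case error asymptotically within a factor of four. The exact constant and an extension of Theorem 3 to more labels remain open.

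## References

Azagra, D. and Mudarra, C. (2017). An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.*, 446.

Berger, N., Kenyon, C., Mossel, E., and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Relat. Fields*, 131.

Globerson, A. and Jaakkola, T. (2007). Convergent propagation algorithms via oriented trees. In *UAI*.

Heinemann, U. and Globerson, A. (2011). What cannot be learned with Bethe approximations. In *UAI*.

Heskes, T. (2004). On the uniqueness of loopy belief propagation fixed points. *Neural Computation*, 16.

Heskes, T. (2006). Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. *JAIR*, 26.

Hopf, E. (1963). An inequality for positive linear integral operators. *J. Math. Mech.*, 12.

Hu, S. X. and Obozinski, G. (2018). SDCA-powered inexact dual augmented Lagrangian method for fast CRF learning. In *AISTATS*.

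Kulesza, A. and Pereira, F. (2007). Structured learning with approximate inference. In *NIPS*.

Leisenberger, H., Knoll, C., and Pernkopf, F. (2024). On the convexity and reliability of the Bethe free energy approximation. *arXiv:2405.15514*.

Loh, P.-L. and Wibisono, A. (2014). Concavity of reweighted Kikuchi approximation. In *NIPS*.

Malioutov, D., Johnson, J., and Willsky, A. (2006). Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 7.

Meshi, O., Jaimovich, A., Globerson, A., and Friedman, N. (2009). Convexifying the Bethe free energy. In *UAI*.

Moallemi, C. and Van Roy, B. (2010). Convergence of min-sum message-passing for convex optimization. *IEEE Trans. Inf. Theory*, 56.

Mooij, J. and Kappen, H. (2007). Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inf. Theory*, 53.

Sly, A. and Sun, N. (2014). Counting in two-spin models on $d$-regular graphs. *Annals of Probability*, 42.

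Wainwright, M. J. (2006). Estimating the wrong graphical model: Benefits in the computation-limited setting. *JMLR*, 7.

Wainwright, M. J., Jaakkola, T., and Willsky, A. (2005). A new class of upper bounds on the log partition function. *IEEE Trans. Inf. Theory*, 51.

Watanabe, Y. and Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. In *NIPS*.

Watanabe, Y. and Fukumizu, K. (2011). Loopy belief propagation, Bethe free energy and graph zeta function. *arXiv:1103.0605*.

Yedidia, J., Freeman, W., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inf. Theory*, 51.

# Supplementary Material

Throughout, $\mathcal L_\beta$ is the set of positive $\mu\in\mathcal L$ such that $s(\log\mu_e)\le\beta_e$ for all $e$.

## A Proof of Lemma 1

We start with a form of the inequality of Hopf (1963).

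**Lemma A.1.** *Let $(X,Y)$ have a positive law $\pi$ with $s(\log\pi)\le\beta$, and let $t=\tanh\beta$. Centered functions $u(X)$ and $v(Y)$ satisfy $|\mathbb E[uv]|\le t\|u\|\|v\|$, with norms in $L^2(\pi)$.*

*Proof.* The likelihood ratio of two conditional laws of $Y$ given $X$ varies by a factor of at most $e^{4\beta}$. The log-odds of any event under the two laws thus differ by at most $4\beta$, so its probabilities differ by at most $\tanh\beta$. Hence $T:v\mapsto\mathbb E[v\mid X]$ multiplies the oscillation $\max v-\min v$ by at most $t$. The same holds for its adjoint $T^*:u\mapsto\mathbb E[u\mid Y]$. Every eigenvalue of $T^*T$ on centered functions is therefore at most $t^2$. □

*Proof of Lemma 1.* The expression maximized in $I_\beta$ is invariant under adding unary functions to $\vartheta$. We may thus set the first row and column of $\vartheta$ to zero, which makes its range compact. The polytope $\Pi(p,q)$ varies continuously with $(p,q)$, so $W$ and $I_\beta$ are continuous.

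Taking $\pi=\nu$ in $W_\vartheta$ gives $I_\beta\le I$. For $\vartheta=\log\nu$, the objective defining $W_\vartheta(\nu^1,\nu^2)$ is $-\mathrm{KL}(\pi\|\nu)$ plus a constant. It is maximal at $\pi=\nu$, which gives the equality case.

A minimum of concave functions is concave. It therefore suffices to show that
$$\Psi(p,q):=aS(p)+a'S(q)+W_\vartheta(p,q)$$
is concave for each $\vartheta$ with $s(\vartheta)\le\beta$. By continuity we may take $p$ and $q$ positive. With $\lambda=1-a$ and $\lambda'=1-a'$,
$$\Psi(p,q)=\max_{\pi\in\Pi(p,q)}\big[\langle\vartheta,\pi\rangle+S(\pi)\big]-\lambda S(p)-\lambda'S(q).$$
The maximizer $\pi$ is positive, and $\vartheta-\log\pi$ is a sum of unary functions, so $s(\log\pi)\le\beta$. It is smooth in $(p,q)$ by the implicit function theorem.

Move $(p,q)$ along a line and denote derivatives by dots. Since $\ddot\pi$ has zero marginals, it is orthogonal to $\vartheta-\log\pi-1$. Put $g=\dot\pi/\pi$, $u=\mathbb E[g\mid X]=\dot p/p$ and $v=\mathbb E[g\mid Y]=\dot q/q$. These functions are centered, and
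$$\ddot\Psi=-\|g\|^2+N,\qquad N:=\lambda\|u\|^2+\lambda'\|v\|^2=\mathbb E[g(\lambda u+\lambda'v)].$$
By Lemma A.1 and (3),
$$N-\|\lambda u+\lambda'v\|^2\ge\lambda a\|u\|^2+\lambda'a'\|v\|^2-2\lambda\lambda't\|u\|\|v\|\ge0.$$
The Cauchy–Schwarz inequality now gives $N\le\|g\|\sqrt N$, so $\ddot\Psi\le0$. □

## B Proof of Theorem 1

**(a)** The Neumann series shows that $z>0$. Its defining equation reads $z_{i\to j}=t_{ij}(\chi_i-z_{j\to i})$. It follows that
$$a_{ij}a_{ji}=t_{ij}^2(1-a_{ij})(1-a_{ji}),\qquad \frac1{\chi_i}+\sum_{j\sim i}a_{ij}=1.\tag{5}$$
By Lemma 1, the bracket in $h_{ij}$ is concave. The coefficient in $h_i$ is at least $\sigma$, because $1-\sigma\ge\sigma d_i\chi_i$. Finally, $S$ is $1$-strongly concave on any simplex.

**(b)** Let $H_\beta(\mu):=\sum_iS(\mu_i)-\sum_eI_{\beta_e}(\mu_e)$. By (5), $H=\sigma H_{\rm Bethe}+(1-\sigma)H_\beta$ on $\mathcal L$. Hence $H\ge H_{\rm Bethe}$, with equality on $\mathcal L_\beta$.

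We use the following standard facts (Yedidia et al., 2005). BP has a fixed point. The beliefs $\mu$ of any fixed point form a positive stationary point of $\langle\theta,\cdot\rangle+H_{\rm Bethe}$ on $\mathcal L$. Moreover, $\log\mu_e-\theta_e$ is a sum of unary functions, so $\mu\in\mathcal L_\beta$.

The point $\mu$ lies in the relative interior of $\mathcal L$, so $\langle\theta,\cdot\rangle+H$ has an affine majorant that touches it at $\mu$. This majorant also touches the Bethe objective from above at a stationary point, and is therefore constant on $\mathcal L$. Thus $\mu$ attains (1), with the Bethe value. The maximizer is unique by (a).

If $\theta$ is supported on a forest, the messages on all other edges are uniform and the Bethe value is $F(\theta)$.

**(c)** We use the following theorem of Azagra and Mudarra (2017). Suppose that values $q$ and vectors $g$ are given on a subset of a Euclidean space, and that for some $M>0$ all pairs of points satisfy
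$$q(\mu')\ge q(\mu)+\langle g(\mu),\mu'-\mu\rangle+\tfrac1{2M}\|g(\mu')-g(\mu)\|^2.\tag{6}$$
Then they are the values and gradients of a convex function with Lipschitz gradient on the whole space.

The maximizer in (1) is continuous in $\theta$. As $\theta$ ranges over $K$, its component $\mu_c$ therefore ranges over a compact set $K_c$ of positive distributions.

We work in the affine hull of the simplex. Let $q=-h_c-\frac\sigma2\|\cdot\|^2$, which is convex, and let $\bar q$ be the same function with $I$ in place of $I_{\beta_e}$. Then $\bar q$ is smooth at positive points, and $q\le\bar q$ with equality on $K_c$. So $g=\nabla\bar q$ is a subgradient of $q$ on $K_c$.

Take a compact convex neighborhood $U$ of $K_c$ consisting of positive distributions. Choose $M$ large enough that $\nabla^2\bar q\preceq M\,\mathrm{Id}$ on $U$, and that $\nu=\mu'-(g(\mu')-g(\mu))/M$ lies in $U$ for all $\mu,\mu'\in K_c$. Then
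$$q(\mu)+\langle g(\mu),\nu-\mu\rangle\le q(\nu)\le\bar q(\nu)\le q(\mu')+\langle g(\mu'),\nu-\mu'\rangle+\tfrac M2\|\nu-\mu'\|^2,$$
which rearranges to (6).

Let $\tilde q$ be the resulting extension, composed with the orthogonal projection onto the affine hull. Replace $h_c$ by $-\tilde q-\frac\sigma2\|\cdot\|^2$. For $\theta\in K$, the BP beliefs remain stationary and keep the same value. □

## C Proofs of Theorem 2 and Proposition 1

### C.1 Proof of Theorem 2

**(i) ⇒ (ii).** For $\gamma<1$, the weights $\gamma t_e$ give spectral radius below one. Form the corresponding numbers $a_{ij}$ and $1/\chi_i$ in $[0,1]$, and let $\gamma\uparrow1$ along a convergent subsequence. The limits satisfy (5). By Lemma 1, they write $H_\beta$ on $\mathcal L$ as a sum of concave clique terms. The majorant argument of Appendix B then shows that $H_\beta$ is exact on forests.

**(ii) ⇒ (iii).** In the space of potentials supported on $\{e\}$, the convex functions $F_H$ and $F$ agree on $\Theta_\beta$, which is convex and has nonempty interior in that space. At an interior point $\theta$, the gradient of (2) vanishes. Boundary points follow by continuity.

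**(iii) ⇒ (i).** We first identify $H$ on $\mathcal L_\beta$, and then show that it cannot be concave if $\varrho>1$.

*Step 1: $H$ is the Bethe entropy on $\mathcal L_\beta$.* Consistency says that $\nabla F(\theta)$ is a subgradient of $F_H$ within the space of potentials supported on $\{e\}$. Integrating along segments from $0$ shows that $F_H-F$ is one constant on all single-edge models in $\Theta_\beta$. We subtract this constant from $H$.

For $e=\{i,j\}$, put
$$\bar h_e(\mu_i,\mu_j):=\max_{\Pi(\mu_i,\mu_j)}h_e,\qquad D_e:=\bar h_e-h_e\ge0,\qquad H^\emptyset:=\sum_ih_i+\sum_e\bar h_e.$$
Then $H=H^\emptyset-\sum_eD_e$ on $\mathcal L$.

The functions $H^\emptyset$ and $H^{\{e\}}:=H^\emptyset-D_e$ are obtained by maximizing $H$ over the remaining edge marginals. They are therefore concave and upper semicontinuous. By biconjugation, for $A=\emptyset$ or $A=\{e\}$, the optimal value of (2) is $H^A(\mu(\theta))$. By consistency, it also equals $F(\theta)-\langle\theta,\mu(\theta)\rangle$, the entropy of $p_\theta$.

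Let $\mu\in\mathcal L_\beta$. Its node marginals are those of an independent model. Together with any one $\mu_e$, they are the marginals of a model in $\Theta_\beta$ supported on $\{e\}$. Hence
$$H^\emptyset(\mu)=\sum_iS(\mu_i),\qquad H^{\{e\}}(\mu)=\sum_iS(\mu_i)-I(\mu_e).$$
This gives $D_e(\mu_e)=I(\mu_e)$ for every $e$, and so $H(\mu)=H_{\rm Bethe}(\mu)$.

*Step 2: a direction of positive curvature.* This step is a direct form of the Ihara–Bass argument of Watanabe and Fukumizu (2009). Suppose $\varrho>1$, and first let $k=2$. Consider the line in $\mathcal L$ given by
$$\mu_i(y)=\frac{1+\lambda v_iy}2,\qquad\mu_{ij}(y,y')=\frac{1+\lambda v_iy+\lambda v_jy'+c_{ij}yy'}4.$$
If $0<c_e<t_e$ for all $e$, it lies in $\mathcal L_\beta$ for small $\lambda$. The second derivative of $H_{\rm Bethe}$ at $\lambda=0$ is $-Q(c)$, where
$$Q(c):=\sum_iv_i^2+\sum_{\{i,j\}\in\mathcal E}\frac{c_{ij}^2(v_i^2+v_j^2)-2c_{ij}v_iv_j}{1-c_{ij}^2}.$$

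By the Perron–Frobenius theorem, there is a nonzero $z\ge0$ with $Bz=\varrho z$. Put $\tau_e=t_e/\varrho$ and $v_i=\sum_{l\sim i}z_{l\to i}$. Then $z_{i\to j}=\tau_{ij}(v_i-z_{j\to i})$, which gives
$$z_{i\to j}=\frac{\tau_{ij}(v_i-\tau_{ij}v_j)}{1-\tau_{ij}^2}.\tag{7}$$
At $c=\tau$, the term of the edge $\{i,j\}$ in $Q$ equals $-v_jz_{i\to j}-v_iz_{j\to i}$, so $Q(\tau)=0$. Moreover,
$$\frac{\partial Q}{\partial c_{ij}}(\tau)=-\frac{2(v_i-\tau_{ij}v_j)(v_j-\tau_{ij}v_i)}{(1-\tau_{ij}^2)^2}=-\frac{2z_{i\to j}z_{j\to i}}{\tau_{ij}^2}\le0.$$

Choose $j$ maximizing $v_j$, and $i$ with $z_{i\to j}>0$. By (7), $z_{j\to i}>0$ as well, so this partial derivative is negative. Hence $Q(\gamma\tau)<0$ for some $\gamma\in(1,\varrho)$. Together with Step 1, this contradicts the concavity of $H$.

For $k>2$, split the label $+1$ into $k-1$ equally likely labels, independently at each node. This affine map preserves strengths and mutual informations, and changes node entropies by affine terms. The same contradiction follows. □

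### C.2 Proof of Proposition 1

As in Step 1, we may assume $H^\emptyset=\sum_iS(\mu_i)$ at positive marginals. The identity extends to the boundary by continuity. Both constant labelings then have $H=0$, since $D_e$ vanishes at point masses.

Let $\nu_c(y,y')=(1+cyy')/4$. Concavity at the midpoint of the two constant labelings gives
$$\sum_eD_e(\nu_1)\le|\mathcal V|\log2.$$

If $\hat\theta$ solves (2), then by biconjugation the data marginals maximize $\langle\hat\theta,\cdot\rangle+H^{\{e\}}$. Their edge component is $\nu_c$ with $c=\tanh J$. Comparing it with $\nu_1$ yields
$$(1-c)\hat J_e\le D_e(\nu_1)-D_e(\nu_c)\le D_e(\nu_1).$$
Summing over $e$ completes the proof. □

## D Proof of the Lower Bound in Theorem 3

### D.1 Proof of Lemma 2

Rescale the rectangle to $[-1,1]^2$. Since $\nabla\varphi$ is continuous, we may assume that none of the four points is a corner. Then $P^+-P^-$ and $Q^+-Q^-$ are linearly independent.

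The claim is unchanged if we add an affine function to $\varphi$, exchange the coordinates, or reflect one of them. We may therefore assume
$$\varphi(Q^\pm)=0,\qquad\varphi(P^\pm)=A\ge0,\qquad Q^\pm=(q^\pm,\pm1),\qquad\kappa:=\tfrac12(q^+-q^-)\in[0,1).$$

The affine function $\ell(m)=m_1-\kappa m_2-\frac12(q^++q^-)$ vanishes at $Q^\pm$ and satisfies $\pm\ell(P^\pm)>0$. Put $A^\pm=A/|\ell(P^\pm)|$. By convexity, $\varphi\le\pm A^\pm\ell$ on the triangle with vertices $P^\pm,Q^+,Q^-$, with equality at the vertices.

The direction $\mp e_1$ at $P^\pm$ points into this triangle, because the horizontal line through $P^\pm$ meets the side $[Q^-,Q^+]$. So does the direction $\mp e_2$ at $Q^\pm$: since $-1<q^-\le q^+<1$, the vertical line through $Q^\pm$ meets the side $[Q^\mp,P^\pm]$.

Comparing directional derivatives at these vertices gives
$$\pm\partial_1\varphi(P^\pm)\ge A^\pm,\qquad\pm\partial_2\varphi(Q^\pm)\ge-\kappa A^\pm.$$
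The four left-hand sides add up to at least $(1-\kappa)(A^++A^-)\ge0$. □

### D.2 Proof of Theorem 3(a)

Write $b=d-1$, and let $T_n(o)$ be the ball of radius $n$ around $o$. It induces a tree when the girth is at least $2n+2$.

We recall the recursion on a rooted tree. The *cavity field* of a node is its own field plus $\sum_jf_{\tau_j}(x_j)$, where the $x_j$ are the cavity fields of its children and the $\tau_j$ are the hyperbolic tangents of the corresponding couplings. The mean of the root is the hyperbolic tangent of its cavity field.

We may assume $bt>1$, since otherwise $m^\star=0$.

*Step 1: the hard models.* The map $x\mapsto bf_t(x)$ is an increasing bijection of $(0,x^\star)$ that lies above the identity. Choose $p_1\in(0,x^\star)$ such that
$$M_0:=\tanh(d\,f_t(p_1))\ge m^\star-\eta.$$
Define $p_{n+1}$ by $bf_t(p_{n+1})=p_n$. Then $p_n\downarrow0$.

Consider the $d$-regular tree of depth $N$, with couplings $\beta$, field $p_N$ on the leaves, and no other fields. Its root has mean $M_0$. A node at depth $n\ge1$ has mean $M_n=\tanh(p_n+f_t(q_n))$, where
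$$q_1=bf_t(p_1),\qquad q_{n+1}=f_t(q_n)+(b-1)f_t(p_{n+1}).$$
These numbers do not depend on $N$. Since $0\le f_t(x)\le tx$ for $x\ge0$ and $t<1$, we have $q_n\to0$ and $M_n\to0$.

Fix $R\ge1$ with $M_R\le\eta$. Set $N=R+r+1$ and take $g_0\ge2R+4$. For each node $o$, let $\theta^{o,\pm}$ be the model above on $T_N(o)$, with leaf fields $\pm p_N$ and all potentials outside $T_N(o)$ equal to zero.

Suppose that every prediction on these models has error at most $\varepsilon<(M_0-M_R)/2$. A contradiction will prove the claim, since $(M_0-M_R)/2\ge m^\star/2-\eta$.

*Step 2: a common objective.* Let $\theta^0$ have coupling $\beta$ on every edge of $G$ and no fields. By locality, $\Phi(\theta^{o,\pm})$ and $\Phi(\theta^0)$ agree on all cliques of $T_R(o)$.

Let $\psi_i(m_i)$ be the value of $-\langle\Phi(\theta^0)_i,\mu_i\rangle-h_i(\mu_i)$ at the distribution with mean $m_i$. For $e=\{i,j\}$, define
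$$\varphi_e(m_i,m_j):=\frac{\psi_i(m_i)+\psi_j(m_j)}d+\min_{\nu\text{ with means }m_i,m_j}\big[-\langle\Phi(\theta^0)_e,\nu\rangle-h_e(\nu)\big].$$
By clique-wise concavity, $\varphi_e$ is a closed convex function with domain $[-1,1]^2$. It does not depend on $o$ or on the sign.

Fix one prediction for each $\theta^{o,\pm}$ and freeze its means at distance $R$ from $o$. The frozen values have modulus at most $M_R+\varepsilon$.

Now minimize $\sum_{e\subset T_R(o)}\varphi_e$ over the means of the *interior* nodes, those at distance less than $R$ from $o$. Any minimizer, with its optimal edge marginals, can be pasted into the fixed prediction, and the result is again a prediction. Every minimizer therefore satisfies
$$\pm m_o\ge M_0-\varepsilon>M_R+\varepsilon.\tag{8}$$

*Step 3: smoothing.* Keep the frozen values, and replace $\varphi_e$ by
$$\varphi_e^\delta(m):=\min_{m'}\Big[\varphi_e(m')+\frac{\|m-m'\|^2}{2\delta}\Big]+\delta\|m\|^2.$$
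The first term is a Moreau envelope, so it is convex and differentiable on $\mathbb R^2$. Let $u^{o,\pm}$ be the minimizer of the smoothed problem over real interior values, extended by the frozen values.

The smoothed minimum exceeds the original one by at most $O(\delta)$. Also,
$$\varphi_e^\delta\ge\min\varphi_e+\frac{\operatorname{dist}(\cdot,[-1,1]^2)^2}{2\delta}.$$
Hence $u^{o,\pm}$ stays bounded as $\delta\to0$, and by lower semicontinuity its cluster points solve the original problem. There are finitely many models, so by (8) we can fix one $\delta>0$ such that $\pm u_o^{o,\pm}>M_R+\varepsilon$ for all $o$.

*Step 4: the maximum principle.* Let $w_i$ and $l_i$ be the largest and smallest values of $u_i^{o,\pm}$, over both signs and all $o$ with $i\in T_R(o)$. Taking $o=i$ shows that $w_i>M_R+\varepsilon$ and $l_i<-M_R-\varepsilon$.

Neither extreme is a frozen value, so each is attained in a problem where $i$ is interior. In those two problems, every neighbor $j$ has a value in $[l_j,w_j]$. Call these values $u^+_{j|i}$ and $u^-_{j|i}$. Stationarity at $i$ gives
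$$\sum_{j\sim i}\big[\partial_i\varphi^\delta_{ij}(w_i,u^+_{j|i})-\partial_i\varphi^\delta_{ij}(l_i,u^-_{j|i})\big]=0.$$

Multiply by $w_i-l_i$, sum over $i\in\mathcal V$, and group the terms by edges. The edge $\{i,j\}$ contributes the expression of Lemma 2 for $\varphi^\delta_{ij}$ on $[l_i,w_i]\times[l_j,w_j]$. By that lemma, the Moreau envelope contributes a nonnegative amount. The quadratic term contributes
$$2\delta\big[(w_i-l_i)^2+(w_j-l_j)^2\big]>0.$$
The total is thus both zero and positive, a contradiction. □

## E Proof of the Upper Bounds in Theorem 3

We keep the notation $b=d-1$. For $\tau\in[0,1)$, the derivative
$$f_\tau'(x)=\frac{\tau(1-\tanh^2x)}{1-\tau^2\tanh^2x}$$
increases with $\tau$ and decreases with $|x|$. Also, $f_{-\tau}=-f_\tau$.

The first lemma is the known fact that boundary influence on a tree is largest at zero field (Berger et al., 2005).

**Lemma E.1** (Boundary influence)**.** *Consider two Ising models on the $d$-regular tree of depth $n$, with $|\tanh J_e|\le\tau$, that differ only in their leaf fields. Their root means differ by at most $2m^\star(\tau)+o(1)$ as $n\to\infty$, uniformly in the models. Here $m^\star(\tau)$ is the spontaneous magnetization for $\tanh\beta=\tau$.*

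*Proof.* For $|\tau'|\le\tau$, we have $|f_{\tau'}(x)-f_{\tau'}(x')|\le2f_\tau(|x-x'|/2)$. Half the difference of the cavity fields is thus bounded, level by level, by the iterates of $x\mapsto bf_\tau(x)$ started at $+\infty$. These iterates decrease to the largest fixed point. At the root, use $|\tanh x-\tanh x'|\le2\tanh(|x-x'|/2)$. □

**Lemma E.2** (Shrinking to the threshold)**.** *Let $bt>1$. On a tree with degrees at most $d$, arbitrary fields and $|J_e|\le\beta$, dividing every $\tanh J_e$ by $bt$ changes each node mean by at most $2m^\star$.*

*Proof.* We claim that for $|\tau|\le t$,
$$|x-x'|\le2x^\star\quad\Longrightarrow\quad|f_\tau(x)-f_{\tau/(bt)}(x')|\le2x^\star/b.\tag{9}$$
Given (9), induction from the leaves shows that cavity fields below the root differ by at most $2x^\star$. The root fields then differ by at most $2dx^\star/b$, and the root means by at most $2\tanh(dx^\star/b)=2m^\star$.

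To prove (9), write $f_{\tau/(bt)}(x')=f_\tau(x'')$, where $\tanh x''=\tanh(x')/(bt)$. The quantity $|f_\tau(x)-f_\tau(x'')|$ increases with $|\tau|$, so we may take $\tau=t$.

Let $\zeta_\tau(x)=x-bf_\tau(x)$, and abbreviate $\zeta=\zeta_{1/b}$, which is odd and increasing. By oddness and monotonicity of $f$, it suffices to show
$$\zeta_t(x)\ge\zeta(x-2x^\star)\qquad\text{for all }x.$$
The function $\zeta-\zeta_t$ is odd and increasing, and $\zeta_t(x^\star)=0$. We distinguish three cases.

- If $x\le0$, then $\zeta_t(x)\ge\zeta(x)\ge\zeta(x-2x^\star)$.
- If $0\le x\le x^\star$, then $\zeta_t(x)\ge\zeta(x)-\zeta(x^\star)\ge\zeta(-x^\star)\ge\zeta(x-2x^\star)$.
- If $x\ge x^\star$, put $p=\tanh x$ and $q=\tanh x^\star$. The subtraction formula for $\tanh$ and the inequality $pq\ge q^2$ give
$$\tanh\big(f_t(x)-f_t(x^\star)\big)=\frac{t(1-pq)}{1-t^2pq}\tanh(x-x^\star)\le f_t'(x^\star)\tanh(x-x^\star).$$
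By concavity, $f_t'(x^\star)\le f_t(x^\star)/x^\star=1/b$. Hence $f_t(x)-f_t(x^\star)\le f_{1/b}(x-x^\star)$, that is, $\zeta_t(x)\ge\zeta(x-x^\star)\ge\zeta(x-2x^\star)$. □

*Proof of Theorem 3(b).* Let $t_0=\min(t,1/b)$. For $\gamma\in(0,1]$, let $\Phi_\gamma$ keep the fields and multiply every $\tanh J_e$ by $\gamma t_0/t$. For $\gamma<1$, take the surrogate of Theorem 1 with $t_e=\gamma t_0$. Its prediction is the BP fixed point of $\Phi_\gamma(\theta)$.

Fix a node $o$, and assume that the girth is at least $2n+2$. The predicted mean at $o$ is the root mean on $T_n(o)$ with the couplings of $\Phi_\gamma(\theta)$ and leaf fields modified by the incoming messages. By conditioning on the labels outside $T_n(o)$, the true mean is an average of root means on $T_n(o)$ with the original couplings and modified leaf fields.

We pass from any term of this average to the prediction in three steps.

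1. Replace the couplings by those of $\Phi_1(\theta)$. This costs at most $2m^\star$ by Lemma E.2, and nothing if $bt\le1$.
2. Change the leaf fields. Since $m^\star(t_0)=0$, Lemma E.1 bounds the cost by $\eta/2$ for a large enough $n=n(d,\beta,\eta)$.
3. Replace $\Phi_1$ by $\Phi_\gamma$. The derivative of the root mean with respect to a coupling is a covariance, of modulus at most one. With $n$ fixed, the cost is at most $\eta/2$ for $\gamma$ close enough to one.

The total is at most $2m^\star+\eta$. □

*Proof of Theorem 3(c).* By Lemma E.1, for large $n$ the root means on $T_n(o)$, over all leaf fields, span an interval of length at most $2m^\star+2\eta$. The true mean lies in this interval.

Take $h_i=S$, $h_e=0$ and $\Phi(\theta)_e=0$. Let $\Phi(\theta)_o$ be the field whose hyperbolic tangent is the midpoint of the interval. This map is $n$-local and its error is at most $m^\star+\eta$.

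Finally, choose $g_0$ at least $2R+4$ and at least $2n+2$ for both values of $n$ used above. □
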